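# EXACT ASYMPTOTICS OF THE NOISE-INDUCED RIEMANNIAN SPIKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can make the quantum natural gradient grow exponentially with circuit depth. The existing theorem on this noise-induced Riemannian spike is conditional: it assumes that the Euclidean gradient decays no faster than the worst-case contraction bound of the noise. We show that this assumption fails almost surely for controllable ansätze, and we replace the conditional bound by an exact law. Under any invertible, non-unitary, unital single-qubit noise, the $\epsilon$-regularized natural gradient at random parameters and depth $L$ has norm $e^{o(L)}e^{-\lambda L}/(e^{-2\lambda L}+\epsilon)$, where $\lambda$ is a Lyapunov exponent. The law holds simultaneously for all $\epsilon\ge0$, all observables and all monotone metrics. Under invertible non-unital noise there is no spike. For $n$-qubit brickwork circuits with depolarizing rate $\gamma$, we prove $\lambda=\gamma+\Theta(\min\{n\gamma,1\})$, whereas the earlier exponent is at most $\gamma$. For these circuits the spike already appears at polynomial depth.

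## 1 INTRODUCTION

A variational quantum algorithm minimizes an expectation value over the angles of a circuit. The Quantum Natural Gradient (QNG) preconditions this minimization with the metric that the angles inherit from state space (Amari, 1998; Stokes et al., 2020). For noisy circuits one uses the quantum Fisher information or a surrogate such as the Hilbert–Schmidt metric (Koczor & Benjamin, 2022; Naved et al., 2026). Local Pauli noise exponentially suppresses both the gradient (Wang et al., 2021) and the eigenvalues of the metric, although it can raise the rank of the metric (García-Martín et al., 2023). The natural gradient is therefore a ratio of two small quantities, and upper bounds on them do not determine its size.

The closest result is Theorem 2 of Anonymous (2026), which introduced the *noise-induced Riemannian spike* (NIRS). Let $\kappa<1$ be the worst-case contraction factor of a noisy layer. That theorem says that if the Euclidean gradient has norm $\Omega(\kappa^L)$ and $\epsilon\ll\kappa^{2L}$, then the natural gradient has norm $\Omega(\kappa^{-L})$, while for $\epsilon\gg\kappa^L$ it vanishes. It also asserts that the Levi-Civita connection stays bounded. It does not say whether the gradient hypothesis holds, what happens between the two regimes of $\epsilon$, or what other noise models do. The last question matters because non-unital noise is known to affect Euclidean gradients differently (Mele et al., 2024; Singkanipa & Lidar, 2024).

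**Contributions.** We settle these questions for circuits that repeat a controllable layer.

First, we prove an exact spike law with no hypothesis on the gradient (Theorem 1). It determines the growth exponent at every level of regularization, and it shows that the spike occurs exactly when the noise is unital. The main ingredient is a lower bound on all nonzero eigenvalues of the noisy metric (Proposition 1).

Second, we estimate the exponent (Theorem 2). It is always strictly larger than $\log(1/\kappa)$. For brickwork circuits we determine it up to constant factors, and to leading order at weak noise, where the gain is a factor of order $n$.

Third, we prove a finite-depth version for brickwork circuits, with explicit dependence on the number of qubits (Theorem 3).

## 2 Geometric Setup for Noisy Variational Circuits

### 2.1 The Ansatz and the Noise Model

Let $n\ge2$, $d=2^n$ and $D=d^2-1$. Let $\mathrm{Herm}$ be the space of Hermitian $d\times d$ matrices with inner product $\langle x,y\rangle=\mathrm{Tr}(xy)$, and let $\mathcal V$ be its traceless subspace. The matrices $e_Q=Q/\sqrt d$, for non-identity Pauli strings $Q$, form an orthonormal basis of $\mathcal V$. We write $\|\cdot\|$ for the Euclidean norm on these spaces and on $\mathbb R^P$, and for the operator norm of maps between them.

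**Definition 1 (Controllable Layer).** *A layer is a unitary*
$$U(\phi)=W_me^{-i\phi_m\sigma_m/2}\cdots W_1e^{-i\phi_1\sigma_1/2},$$
*with fixed unitaries $W_j$ and non-identity Pauli strings $\sigma_j$. It is controllable if the matrices $U(\phi)^\dagger\partial_jU(\phi)$, over all $j$ and $\phi$, generate the Lie algebra $\mathfrak{su}(d)$.*

When every $W_j=I$, this is the usual condition that the dynamical Lie algebra is full. Our main example is the **brickwork layer**. Fix a two-qubit *brick*, meaning a product of $k$ Pauli rotations whose generators generate $\mathfrak{su}(4)$, for instance $XI,ZI,IX,IZ,ZZ$. Apply it with separate angles to the bonds $(1,2),(3,4),\dots$ and then to the bonds $(2,3),(4,5),\dots$ of an open chain. This layer is controllable and has $m=k(n-1)$ angles.

Each layer is followed by $\mathcal N=\mathcal N_1^{\otimes n}$. Throughout, $\mathcal N_1$ is a non-unitary qubit channel that is invertible as a linear map. Every channel generated by a Lindbladian over a finite time is invertible, so depolarization, dephasing and amplitude damping are included.

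If $\mathcal N_1$ is unital, let $e^{-\gamma_X},e^{-\gamma_Y},e^{-\gamma_Z}$ be the singular values of its Bloch matrix. Let $\gamma_-$ and $\gamma_+$ be the smallest and largest of these rates. Then $\gamma_-\ge0$, and $\gamma_+>0$ because a channel with an orthogonal Bloch matrix is unitary. *Pauli noise* has a diagonal Bloch matrix. Depolarizing noise has Bloch matrix $e^{-\gamma}I$.

With $T(\phi)=\mathcal N\circ\mathrm{Ad}_{U(\phi)}$ and an input state $\rho_0\ne I/d$, put
$$\Phi_L=T(\theta_L)\cdots T(\theta_1),\qquad \rho=\Phi_L\rho_0,\qquad s=\|\rho-I/d\|.$$
The $P=mL$ angles are independent and uniform on $[0,2\pi)$. Almost sure statements refer to one infinite sequence of layers, truncated at depth $L$. For unital noise, subadditivity defines the Lyapunov exponent (Furstenberg & Kesten, 1960)
$$\lambda=-\lim_{L\to\infty}\frac1L\,\mathbb E\log\big\|\Phi_L|_{\mathcal V}\big\|.\tag{1}$$

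### 2.2 Pullback Metrics and the Natural Gradient

Let $J:\mathbb R^P\to\mathcal V$ be the Jacobian of $\theta\mapsto\rho$. The cost is $\mathcal L=\langle O,\rho\rangle$, normalized so that $O\in\mathcal V$ and $\|O\|=1$. Thus $d\mathcal L=J^\top O$.

**Definition 2 (Admissible Metric).** *An admissible metric is $g=J^\top K_\rho J$, where for each $\rho\succ0$ the symmetric operator $K_\rho$ on $\mathcal V$ satisfies $I\preceq K_\rho\preceq p_{\min}^{-1}I$. Here $p_{\min}$ is the least eigenvalue of $\rho$.*

The Hilbert–Schmidt metric is the case $K_\rho=I$. All normalized monotone metrics (Petz, 1996), including the SLD quantum Fisher information, are admissible, because they divide each matrix entry by a mean of two eigenvalues of $\rho$. We write
$$v_\epsilon=(g+\epsilon I)^{-1}d\mathcal L,\qquad h_\epsilon(\mu)=\frac{\mu}{\mu^2+\epsilon}.$$
The vector $v_\epsilon$ is the natural gradient. At $\epsilon=0$ we use the pseudoinverse.

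## 3 The Spike Law for Local Markovian Noise

### 3.1 Conditioning of the Noisy Metric

Some hypothesis on the circuit is necessary. Rotate each qubit of $|0^n\rangle$ separately about $Y$, apply depolarizing noise with $q=e^{-\gamma}$, and take $O\propto Z_1Z_2Z_3$. Derivatives belonging to different qubits are orthogonal, so the nonzero eigenvalues of the Hilbert–Schmidt metric are $\Theta(Lq^{2L})$. The gradient is $\mathcal O(\sqrt L\,q^{3L})$. Hence $\|v_\epsilon\|=\mathcal O(q^L)$ even at $\epsilon=0$.

Controllability excludes this behavior, because the interplay of gates and noise opens every direction of $\mathcal V$.

**Proposition 1 (Jacobian Lower Bound).** *Let the layer be controllable. There are an integer $L_0$ and a function $F\ge0$ of the angles in the last $L_0$ layers, both determined by the layer and the noise, such that $F^2$ is a nonzero trigonometric polynomial and, for all $L\ge L_0$ and all $\theta$,*
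$$JJ^\top\succeq F^2s^2I\quad\text{(unital noise)},\qquad JJ^\top\succeq F^2I\quad\text{(non-unital noise)}.$$

Appendix B contains the proof. For unital noise and the Hilbert–Schmidt metric, the proposition already removes the gradient hypothesis outside the null set $\{F=0\}$. There $Jv_0=O$, and each column of $J$ has norm at most $e^{-\gamma_-L}$, so $\|v_0\|\ge P^{-1/2}e^{\gamma_-L}$. Typical parameters give an exponentially larger value.

### 3.2 Exact Growth and the Regularization Threshold

**Theorem 1 (Exact Spike Law).** *Let the layer be controllable.*

*(i) Unital noise. We have $0<\lambda<\infty$. Almost surely, $g$ has rank $4^n-1$ for all $L\ge L_0$, and as $L\to\infty$ its nonzero eigenvalues are all $e^{-2\lambda L+o(L)}$, the gradient satisfies $\|d\mathcal L\|=e^{-\lambda L+o(L)}$, and*
$$\|v_\epsilon\|=e^{o(L)}\,\frac{e^{-\lambda L}}{e^{-2\lambda L}+\epsilon}.\tag{2}$$
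*The $o(L)$ terms are uniform in $\epsilon\ge0$, in $O$ and in the admissible metric.*

*(ii) Non-unital noise. For each $\delta>0$ there is a constant $C_\delta$, independent of $L$, with the following property. At every depth $L\ge L_0$, with probability at least $1-\delta$, we have $\|v_\epsilon\|\le C_\delta$ for all $\epsilon\ge0$, all $O$ and all admissible metrics.*

*(iii) The connection. For either kind of noise, let $\Gamma_{ij}=(\Gamma^l_{ij})_{l\le P}$ be the Christoffel symbols of $J^\top J+\epsilon I$. For each $\delta>0$ there is $C_\delta$ such that, for all $L\ge L_0$ and all $i,j$,*
$$\Pr\Big(\sup_{\epsilon>0}\|\Gamma_{ij}\|>C_\delta\Big)\le\delta.$$

The proof is in Appendix C. A remark there extends the theorem, under depolarizing noise, to the hardware-efficient ansatz with one round of rotations and a CNOT ladder per layer. Substituting into (2) gives the whole phase diagram.

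**Corollary 1 (Sharp Threshold).** *Under unital noise, let $\epsilon=e^{-aL}$ with $a\in[0,\infty]$. Almost surely,*
$$\frac1L\log\|v_\epsilon\|\longrightarrow\min\{a,2\lambda\}-\lambda.$$

Thus the update vanishes for $a<\lambda$, diverges for $a>\lambda$, and reaches its full growth rate at $a=2\lambda$.

## 4 The Spike Exponent

To estimate $\lambda$ we measure how well a noiseless layer mixes. Let $M=\mathbb E[\mathrm{Ad}_U\otimes\mathrm{Ad}_U]$, acting on $\mathcal V\otimes\mathcal V$. Both $M$ and $M^\top$ fix the unit vector $\omega=D^{-1/2}\sum_Qe_Q\otimes e_Q$. Define
$$\beta=1-\big\|M|_{\omega^\perp}\big\|^2,\qquad \bar\lambda=\frac{d^2}{d^2-1}\cdot\frac{n(\gamma_X+\gamma_Y+\gamma_Z)}4.$$

**Theorem 2 (Size of the Exponent).** *Let the layer be controllable and the noise unital.*

*(i) We have $\beta>0$ and*
$$\gamma_-+\frac\beta{100}\min\{n\gamma_+,1\}\le\lambda\le\bar\lambda.$$

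*(ii) If $\bar\lambda\le\beta/8$, then $\lambda\ge\bar\lambda-6n\gamma_+^2/\beta$.*

*(iii) For a brickwork layer with Pauli noise, $\beta$ is bounded below independently of $n$, and $\lambda\le\gamma_-+k\log4$. Hence, with constants depending only on the brick,*
$$\lambda=\gamma_-+\Theta\big(\min\{n\gamma_+,1\}\big).$$

Appendix D gives the proof. For depolarizing brickwork circuits with $n\gamma$ below a constant, it yields
$$\lambda=\frac{3n\gamma}4\cdot\frac{d^2}{d^2-1}\,\big(1-\mathcal O(\gamma)\big).$$
Pure dephasing also produces a spike, although its worst-case contraction factor is $1$.

**Comparison with the conditional spike theorem.** The factor $\kappa$ of Anonymous (2026) satisfies $\kappa\ge e^{-\gamma_-}$. Theorems 1 and 2 show that $\|d\mathcal L\|/\kappa^L\to0$ exponentially, almost surely. The gradient hypothesis of that theorem therefore fails in our setting, and the true spike is exponentially larger than $\kappa^{-L}$.

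The threshold also moves. For depolarizing brickwork circuits with $n\ge3$ and sufficiently small $\gamma$, we have $\lambda>2\gamma$. Any $a\in(2\gamma,\lambda)$ then gives $\epsilon\ll\kappa^{2L}$ together with an exponentially *small* update.

Finally, the connection bound in that work needs a lower bound on the spectrum of $g$, which is not proved there, and $g$ is singular once $P>D$. Theorem 1(iii) is a version in probability that allows for both facts.

**Comparison with work on noisy random circuits.** For Haar-random gates, Dalzell et al. (2021) obtain decay at a rate proportional to $n\gamma$ under weak noise. Deshpande et al. (2022) prove that the *expected* distance from the uniform distribution is at least $e^{-\mathcal O(L)}$, with a typical-case version up to logarithmic depth. Our upper bound in (iii) uses their idea of decoupling one qubit, and transfers it to typical circuits at unbounded depth. Related crossovers near $n\gamma\approx1$ appear for cross-entropy benchmarks (Ware et al., 2023) and Liouvillian gaps (Mori, 2023). The quantity in Theorem 2 is the almost sure rate, which is the one that controls the inverse metric.

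## 5 The Spike at Polynomial Depth

Full rank requires $P\ge4^n-1$, so $L_0$ is exponential in $n$ for brickwork circuits. The spike begins much earlier.

**Theorem 3 (Finite-Depth Spike).** *Consider a brickwork circuit with pure input and Pauli noise with $\gamma_+\le1$. There is a constant $C$, depending only on the brick, for which the following holds. Fix $O$ and $\delta\in(0,1)$, put $\mathcal R=C\big(n^2+\sqrt{nL/\delta}\big)$, and suppose that $\lambda L\ge\mathcal R$. With probability at least $1-\delta$, every admissible metric satisfies*
$$\|v_\epsilon\|\ge e^{-\mathcal R}h_\epsilon(e^{-\lambda L})\quad\text{for all }\epsilon\ge0,$$
$$\|v_\epsilon\|\le e^{\mathcal R}h_\epsilon(e^{-\lambda L})\quad\text{for all }\epsilon\ge e^{-2\lambda L}.$$

We prove this in Appendix E. For example, take depolarizing noise with $\gamma=1/n$ and fix $\delta$. From depth $\mathcal O(n^2)$ onward, with probability at least $1-\delta$, we have $\|v_0\|\ge e^{cL}$ for a constant $c>0$ independent of $n$. In the same regime $\kappa^{-L}\le e^{L/n}$.

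## 6 Limitations and Conclusion

For controllable circuits, the spike is a phenomenon of unital noise, and one Lyapunov exponent fixes both its size and the regularization needed to suppress it.

Our results concern repeated layers at random parameters and do not describe an optimization trajectory. The earlier conditional theorem allows arbitrary layers, whereas ansätze with symmetries, such as MaxCut QAOA, fall outside Definition 1. The constants in Theorem 1 depend on the layer and the noise in a way that we do not quantify. At polynomial depth and $\epsilon<e^{-2\lambda L}$, we prove only the lower bound. A matching upper bound there, and an extension to smaller dynamical Lie algebras, remain open.

## AI use statement

This paper, including its proofs, was written by an AI system. No claim relies on numerical experiments.

## REFERENCES

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

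Anonymous. Riemannian optimization of variational quantum algorithms. Submission to ICLR 2027, 2026.

D. Burgarth and K. Yuasa. Identifiability of open quantum systems. arXiv:1401.5240, 2014.

A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão. Random quantum circuits transform local noise into global white noise. arXiv:2111.14907, 2021.

A. Deshpande, P. Niroula, O. Shtanko, A. V. Gorshkov, B. Fefferman, and M. J. Gullans. Tight bounds on the convergence of noisy random circuits to the uniform distribution. *PRX Quantum*, 3:040329, 2022.

H. Furstenberg and H. Kesten. Products of random matrices. *Annals of Mathematical Statistics*, 31:457–469, 1960.

D. García-Martín, M. Larocca, and M. Cerezo. Effects of noise on the overparametrization of quantum neural networks. arXiv:2302.05059, 2023.

J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.

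N. Hunter-Jones. Unitary designs from statistical mechanics in random quantum circuits. arXiv:1905.12053, 2019.

B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28:1–33, 1990.

B. Koczor and S. C. Benjamin. Quantum natural gradient generalized to noisy and nonunitary circuits. *Physical Review A*, 106:062416, 2022.

K. Mahler. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37:341–344, 1962.

A. A. Mele et al. Noise-induced shallow circuits and absence of barren plateaus. arXiv:2403.13927, 2024.

T. Mori. Liouvillian-gap analysis of open quantum many-body systems in the weak dissipation limit. arXiv:2311.10304, 2023.

A. Nahum, S. Vijay, and J. Haah. Operator spreading in random unitary circuits. *Physical Review X*, 8:021014, 2018.

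M. M. A. Naved, W. Xie, W. Szpankowski, and A. Grama. Localizing SLD geometry for measurement-efficient quantum natural gradient under circuit noise. arXiv:2612.31576, 2026.

D. Petz. Monotone metrics on matrix spaces. *Linear Algebra and its Applications*, 244:81–96, 1996.

P. Singkanipa and D. A. Lidar. Beyond unital noise in variational quantum algorithms: noise-induced barren plateaus and limit sets. arXiv:2402.08721, 2024.

J. Stokes, J. Izaac, N. Killoran, and G. Carleo. Quantum natural gradient. *Quantum*, 4:269, 2020.

S. Wang et al. Noise-induced barren plateaus in variational quantum algorithms. *Nature Communications*, 12:6961, 2021.

B. Ware et al. A sharp phase transition in linear cross-entropy benchmarking. arXiv:2305.04954, 2023.

## APPENDIX

## A Lemmas on Random Angles

Call a function of the angles, with values in a real Euclidean space, *sinusoidal* if it has the form $a+b\cos\phi+c\sin\phi$ in each angle $\phi$ separately. The functions $\rho-I/d$, $\Phi_Lx$ and $\langle y,\Phi_Lx\rangle$ are sinusoidal, as are their derivatives. Part (b) below is an inequality of the type used for the Mahler measure (Mahler, 1962).

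**Lemma 1.** *Let $x\not\equiv0$ be a sinusoidal function of $P$ uniform angles, and let $t>0$.*

*(a) We have $\Pr(\|\partial_jx\|>t\|x\|)\le2/t$ and $\Pr\big(\sum_j\|\partial_jx\|^2>t^2\|x\|^2\big)\le4P/t$.*

*(b) If $x^\circ$ is obtained by freezing $r$ angles at arbitrary values, then $\mathbb E\log\|x\|\ge\mathbb E\log\|x^\circ\|-r\log4$.*

*(c) We have $\mathrm{Var}(\log\|x\|)\le\pi^2P/3$.*

**Lemma 2.** *Let the noise be unital. Suppose that*
$$\mathbb E\log|\langle y,\Phi_\ell x\rangle|\ge-B\quad\text{for all unit }x,y\in\mathcal V.\tag{3}$$
*Then, for all such $x,y$ and all $L\ge2\ell$,*
$$-\lambda L-2B\le\mathbb E\log|\langle y,\Phi_Lx\rangle|\le\mathbb E\log\|\Phi_Lx\|\le-\lambda L+B.$$

*Proof of Lemma 1.* (a) Condition on all angles but one. Then $x$ has at most three nonzero coordinates in a suitable orthonormal basis. If $\|x'\|>t\|x\|$, the same inequality holds for one coordinate.

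After shifting and scaling, a nonconstant coordinate is $a+\cos\phi$, and by symmetry we may take $\phi\in[0,\pi]$. Put $\alpha=\arctan(1/t)$. The inequality $\sin\phi>t|a+\cos\phi|$ becomes
$$\cos(\phi+\alpha)<-a\cos\alpha<\cos(\phi-\alpha).$$
This forces $|\phi-\arccos(-a\cos\alpha)|<\alpha$, which has probability at most $2/(\pi t)$. The three coordinates contribute at most $6/(\pi t)\le2/t$.

By analyticity $x\neq0$ almost surely. Markov's inequality bounds the second probability by
$$\sum_j\mathbb E\min\Big\{\frac{\|\partial_jx\|^2}{t^2\|x\|^2},1\Big\}\le P\int_0^1\frac{2\,du}{t\sqrt u}=\frac{4P}t.$$

(b) In one angle, $\|x\|^2$ is a trigonometric polynomial of degree at most two. Unless it vanishes identically, factoring it and reflecting roots into the unit disc gives
$$\log\|x\|=\text{const}+\frac12\sum_{j=1}^4\log|1-z_je^{i\phi}|,\qquad|z_j|\le1.$$
Each logarithm in the sum has mean zero and is at most $\log2$. So the mean of $\log\|x\|$ over this angle is at least its maximum minus $\log4$. Apply this to the $r$ angles in turn. Freezing all angles at a point where $x\ne0$ also shows that $\log\|x\|$ is integrable.

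(c) By Parseval's identity, $\log|1-ze^{i\phi}|$ has variance $\frac12\sum_{j\ge1}|z|^{2j}/j^2\le\pi^2/12$. The conditional variance of $\log\|x\|$ in one angle is therefore at most $\pi^2/3$. By Jensen's inequality, this also bounds the second moment of each of the $P$ increments of its Doob martingale. Summing gives the claim. □

*Proof of Lemma 2.* Restrict all maps to $\mathcal V$. Put $a_L=\mathbb E\log\|\Phi_L\|$ and $b_L=\inf_{\|x\|=1}\mathbb E\log\|\Phi_Lx\|$. The sequence $a_L$ is subadditive, so $a_L\ge-\lambda L$. By independence $b_L$ is superadditive, so $b_L\le b_{jL}/j\le a_{jL}/j$ for every $j$. Hence $b_L\le-\lambda L$.

If $w$ is a top right singular vector of a map $G$, then $\|G\Phi_\ell x\|\ge\|G\|\,|\langle w,\Phi_\ell x\rangle|$. Taking $G$ to be the next $L$ layers and applying (3) gives $b_{L+\ell}\ge a_L-B$. Thus $a_L\le-\lambda L+B$, which is the upper bound. Applying (3) to the last $\ell$ layers gives
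$$\mathbb E\log|\langle y,\Phi_Lx\rangle|\ge b_{L-\ell}-B\ge a_{L-2\ell}-2B\ge-\lambda L-2B.\qquad\square$$

## B Conditioning of the Noisy Jacobian

This section proves Proposition 1. Step 1 is the standard accessibility argument of control theory (Jakubczyk & Sontag, 1990). Accessibility is known to be generic for continuous-time open systems (see Burgarth & Yuasa, 2014). Steps 2 and 3 establish what we need for every channel in our class.

*Proof.* **Step 1: The Lie algebra of the noisy circuit.** For a finite sequence $\vartheta$ of layer parameters, let $\Phi(\vartheta)$ be the corresponding invertible map on $\mathrm{Herm}$. Put
$$X_j(\vartheta)=\Phi(\vartheta)^{-1}\partial_j\Phi(\vartheta),\qquad\mathcal E(\vartheta)=\mathrm{span}_jX_j(\vartheta).$$
Let $\mathfrak h$ be the span of all the spaces $\mathcal E(\vartheta)$, over sequences of all lengths. If $\vartheta$ is followed by $\vartheta'$, then
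$$\mathcal E(\vartheta,\vartheta')=\mathcal E(\vartheta)+\Phi(\vartheta)^{-1}\mathcal E(\vartheta')\Phi(\vartheta).\tag{4}$$
Hence $\Phi(\vartheta)^{-1}\mathfrak h\,\Phi(\vartheta)\subseteq\mathfrak h$, with equality by dimension. Differentiating conjugation by $\Phi(\vartheta)^{-1}\Phi(\vartheta+te_j)$ at $t=0$ gives $[X_j,\mathfrak h]\subseteq\mathfrak h$. So $\mathfrak h$ is a Lie algebra.

Choose $\vartheta^*$ to maximize $\dim\mathcal E(\vartheta^*)$, and let $L_0$ be its length. By maximality and (4), $\mathcal E(\vartheta^*)$ contains $\Phi(\vartheta^*)^{-1}\mathfrak h\,\Phi(\vartheta^*)$. Thus $\mathcal E(\vartheta^*)=\mathfrak h$.

For one layer, $X_j=\mathrm{ad}(U^\dagger\partial_jU)$. Controllability therefore gives
$$\mathrm{ad}\,\mathfrak{su}(d)\subseteq\mathfrak h.\tag{5}$$
It follows that every unitary channel normalizes $\mathfrak h$, and hence so does $\mathcal N=T\circ\mathrm{Ad}_U^{-1}$. Elements of $\mathfrak h$ map $\mathrm{Herm}$ into $\mathcal V$, since channels preserve the trace. They are traceless as linear maps, since $\det\Phi$ does not depend on the angles.

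**Step 2: Unital noise.** Here elements of $\mathfrak h$ annihilate $I$, and we regard them as maps on $\mathcal V$. We claim that $\mathfrak h=\mathfrak{sl}(\mathcal V)$.

Composing $\mathcal N_1$ on both sides with unitary channels makes its Bloch matrix diagonal, with $\gamma_Z=\gamma_+>0$. Put $\gamma_I=0$ and
$$f(Q)=\sum_{i=1}^n\gamma_{Q_i}.\tag{6}$$
The square of the resulting $n$-qubit channel is the diagonal map $e_Q\mapsto e^{-2f(Q)}e_Q$, and it normalizes $\mathfrak h$. So does $e_Q\mapsto e^{-2f(\mathsf CQ)}e_Q$ for each Clifford unitary $\mathsf C$. Here Pauli strings are taken modulo phases, as vectors of $\mathbb F_2^{2n}$, on which Clifford unitaries realize every symplectic map.

Conjugations by these diagonal maps commute, and the matrix units $E_{R,Q}=e_Re_Q^\top$ are joint eigenvectors. An invariant subspace contains the joint eigencomponents of each of its elements. For a non-identity Pauli string $S$, we apply this to
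$$\mathrm{ad}(iS/2)=\sum_{Q\text{ anticommuting with }S}\pm E_{SQ,Q}\in\mathfrak h.$$
The joint eigenvalue of the term indexed by $Q$ is $e^{-2\chi_Q}$, where $\chi_Q(\mathsf C)=f(\mathsf C(SQ))-f(\mathsf CQ)$. We show that distinct terms $Q,Q'$ have $\chi_Q\ne\chi_{Q'}$.

Suppose first that $S,Q,Q'$ are linearly independent. By Witt's extension theorem, some $\mathsf C$ sends them to $(ZZ,XI,XZ)$ if $Q,Q'$ commute, and to $(ZZ,XI,ZX)$ if they anticommute, with identities on the other qubits. In both cases,
$$\chi_Q(\mathsf C)=\gamma_Y+\gamma_Z-\gamma_X,\qquad\chi_{Q'}(\mathsf C)=\gamma_Y-\gamma_Z-\gamma_X.$$
These values differ by $2\gamma_Z>0$.

Otherwise $Q'=SQ$, and so $\chi_{Q'}=-\chi_Q$. Sending $(S,Q)$ to $(ZZ,XI)$ or to $(ZZ,XZ)$ shows that $\chi_Q$ takes both displayed values. It is therefore not the zero function, and $\chi_Q\ne\chi_{Q'}$.

Consequently $E_{R,Q}\in\mathfrak h$ whenever $R$ and $Q$ anticommute. If $R\ne Q$ commute, choose $S$ anticommuting with both, and use $E_{R,Q}=[E_{R,S},E_{S,Q}]$. The off-diagonal matrix units generate $\mathfrak{sl}(\mathcal V)$, which proves the claim.

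**Step 3: Non-unital noise.** We claim that $\mathfrak h$ contains the map $x\mapsto\mathrm{Tr}(x)\,y$ for every $y\in\mathcal V$. The vectors $y$ for which it does form a unitarily invariant subspace, which is either $\mathcal V$ or $0$. Suppose that it is $0$. Then restriction to $\mathcal V$ embeds $\mathfrak h$ in $\mathfrak{sl}(\mathcal V)$, and by (5) the image acts irreducibly on $\mathcal V\otimes\mathbb C$.

A complex Lie algebra of traceless matrices that acts irreducibly is semisimple (Humphreys, 1972, Proposition 19.1). Thus $\mathfrak h$ is semisimple. By Weyl's complete reducibility theorem, $\mathcal V$ has an $\mathfrak h$-invariant complement $\mathbb R\rho_*$ in $\mathrm{Herm}$, where $\mathrm{Tr}\rho_*=1$. Since $\mathfrak h$ maps into $\mathcal V$, it annihilates $\rho_*$. Since $\mathcal N$ normalizes $\mathfrak h$, the matrix $\mathcal N\rho_*$ is annihilated too. By (5), both matrices equal $I/d$. This contradicts non-unitality.

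**Step 4: The quantitative bound.** Let $\vartheta$ be the angles of the last $L_0$ layers, and let $\rho'$ be the state entering them. The corresponding columns of $J$ form the composition of three maps:
$$G_1:u\mapsto\sum_ju_jX_j(\vartheta)\in\mathfrak h,\qquad G_2:X\mapsto X\rho'\in\mathcal V,\qquad G_3=\Phi(\vartheta)|_{\mathcal V}.$$
Give $\mathfrak h$ the Frobenius inner product. Below, $c$ denotes positive constants determined by the layer and the noise.

The entries of $X_j(\vartheta)$ are trigonometric polynomials. Hence so is $F_0=\det(G_1G_1^\top)$, and $F_0(\vartheta^*)>0$. As $G_1$ is uniformly bounded, $G_1G_1^\top\succeq cF_0I$. Invertibility of $\mathcal N$ gives $G_3G_3^\top\succeq cI$.

In the unital case, write $\rho'-I/d=s'x$ with $\|x\|=1$. Then $s'\ge s$, since each layer contracts $\mathcal V$. Given a unit vector $y$, choose a unit vector $z\perp x$. The map $yx^\top-\langle y,x\rangle zz^\top$ is traceless, has Frobenius norm at most $\sqrt2$, and sends $x$ to $y$. By Step 2, $G_2G_2^\top\succeq(s^2/2)I$. In the non-unital case, Step 3 gives $G_2G_2^\top\succeq I/d$.

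The other columns of $J$ can only increase $JJ^\top$. Multiplying the three bounds proves the proposition with $F=c\sqrt{F_0}$. □

## C Proof of the Spike Law

*Proof of Theorem 1.* **Preliminaries.** Let $F_L$ be the value of $F$ at depth $L$. The logarithm of the modulus of a nonzero trigonometric polynomial is integrable (Mahler, 1962). The variables $F_L$ are identically distributed, so the Borel–Cantelli lemma shows that almost surely all are positive and $\log F_L=o(L)$.

Under unital noise $s>0$, by invertibility. So for either kind of noise, $F_L>0$ makes $\theta\mapsto\rho$ a submersion. Then $\rho$ is an interior point of the state space, $K=K_\rho$ is defined, and $g$ has rank $D$.

Let $\mu_1,\dots,\mu_D$ be the singular values of $G=K^{1/2}J$. The corresponding left singular vectors $u_a$ form an orthonormal basis of $\mathcal V$. Since $g=G^\top G$ and $d\mathcal L=G^\top K^{-1/2}O$,
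$$\|v_\epsilon\|^2=\sum_{a=1}^Dh_\epsilon(\mu_a)^2\,\langle u_a,K^{-1/2}O\rangle^2.\tag{7}$$

**Statement (i).** Theorem 2(i), proved independently in Appendix D, gives $0<\lambda<\infty$.

For each unit $x\in\mathcal V$, Appendix B shows that $\vartheta\mapsto\Phi_{L_0}(\vartheta)x$ is a submersion at $\vartheta^*$. Hence $\max_\vartheta|\langle y,\Phi_{L_0}x\rangle|>0$ for all unit $x,y$. By compactness this maximum is bounded below uniformly. Freezing all angles in Lemma 1(b) gives (3), with $\ell=L_0$ and some finite $B$.

Lemmas 2 and 1(c) now give $\mathbb E\log s=-\lambda L+\mathcal O(1)$ and $\mathrm{Var}(\log s)=\mathcal O(L)$. By Chebyshev's inequality and Borel–Cantelli, $L^{-1}\log s\to-\lambda$ almost surely along the squares $L=j^2$. Since $s$ is nonincreasing in $L$, the convergence holds along all $L$.

Lemma 1(a) gives $\Pr(\|J\|>L^3s)\le4m/L^2$. So almost surely, for all large $L$, we have $\|J\|\le L^3s$ and $s\le1/(2d)$. The latter implies $I\preceq K\preceq2dI$. With Proposition 1, we obtain
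$$F_Ls\le\mu_a\le\sqrt{2d}\,L^3s,\qquad F_Ls\le\|d\mathcal L\|\le L^3s.$$
This proves the claims about the eigenvalues and the gradient. Finally, $(2d)^{-1/2}\le\|K^{-1/2}O\|\le1$, and $\log h_\epsilon(\mu)$ is $1$-Lipschitz in $\log\mu$ for every $\epsilon\ge0$. Thus (7) gives (2), with the stated uniformity.

**Statement (ii).** Since $K\succeq I$, Proposition 1 gives $\mu_a\ge F_L$. As $h_\epsilon(\mu)\le1/\mu$, equation (7) gives $\|v_\epsilon\|\le1/F_L$. This variable is almost surely finite, and its law does not depend on $L$.

**Statement (iii).** For $g=J^\top J$ we have $\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij}=2\langle\partial_i\partial_j\rho,\partial_l\rho\rangle$. Hence
$$\Gamma_{ij}=(J^\top J+\epsilon I)^{-1}J^\top\partial_i\partial_j\rho,\qquad\|\Gamma_{ij}\|\le\frac{\|\partial_i\partial_j\rho\|}{\min_a\mu_a}.$$
Two applications of Lemma 1(a) give $\|\partial_i\partial_j\rho\|\le t^2s$ with probability at least $1-4/t$. Since $s\le1$, Proposition 1 then gives $\|\Gamma_{ij}\|\le t^2/F_L$ for both kinds of noise and all $\epsilon>0$. Take $t=8/\delta$, and discard an event of probability at most $\delta/2$ on which $F_L$ is small. □

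**Remark (Hardware-Efficient Ansatz).** Suppose that a layer applies $X$ and $Z$ rotations to every qubit, then the ladder $W=\mathrm{CNOT}_{n-1,n}\cdots\mathrm{CNOT}_{1,2}$, and that the noise is depolarizing. Controllability entered Proposition 1 and Theorem 1 only through (5) and $\lambda>0$. Here $\gamma\le\lambda\le n\gamma$ directly.

To verify (5), let $\mathfrak l$ be the algebra of single-qubit generators. Then $\mathrm{ad}\,\mathfrak l\subseteq\mathfrak h$, and $\mathcal N$ commutes with $\mathrm{ad}\,\mathfrak l$. Conjugating by $T(0)$ gives $\mathrm{ad}(W^\dagger\mathfrak lW)\subseteq\mathfrak h$. Now $W^\dagger Z_jW=Z_1\cdots Z_j$. Once all generators on the first $j-1$ qubits are available, this string can be conjugated to $Z_{j-1}Z_j$. Induction yields $\mathfrak{su}(d)$, so both results hold for this ansatz.

## D Bounds on the Lyapunov Exponent

This section proves Theorem 2. The singular values of $\mathcal N|_{\mathcal V}$ are $e^{-f(Q)}$, with $f$ as in (6). We regard $f$ as a random variable by drawing $Q$ uniformly from the non-identity strings. Then $\mathbb Ef=\bar\lambda$ and $\min f=\gamma_-$. Put $\xi=e^{-4f}$ and $A=\mathcal N|_{\mathcal V}\otimes\mathcal N|_{\mathcal V}$.

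*Proof.* **Statement (i).** On $\mathcal V$ we have $\|\Phi_L\|\ge|\det\Phi_L|^{1/D}=e^{-\bar\lambda L}$. Hence $\lambda\le\bar\lambda$.

If $\|Mz\|=\|z\|$, strict convexity of the norm forces $\mathrm{Ad}_{U(\phi)}^{\otimes2}z$ to be independent of $\phi$. Differentiating and using controllability shows that $z$ is $\mathfrak{su}(d)$-invariant. By Schur's lemma, $z\in\mathbb R\omega$. Thus $\beta>0$.

The expected squared Frobenius norm of $\Phi_L|_{\mathcal V}$ equals $D\langle\omega,(AM)^L\omega\rangle\le D\|AM\|^L$. Jensen's inequality gives
$$e^{-4\lambda}\le\|AM\|^2.\tag{8}$$
The vector $\omega$ has the same expression in every orthonormal basis. In a basis of right singular vectors of $\mathcal N|_{\mathcal V}$, we see that the spectral measure of $A^\top A$ at $\omega$ is the law of $\xi$. Since $MM^\top\preceq(1-\beta)I+\beta\omega\omega^\top$,
$$e^{-4\lambda}\le(1-\beta)e^{-4\gamma_-}+\beta\,\mathbb E\xi.\tag{9}$$

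Put $\tau=\min\{n\gamma_+,1\}$. With probability at least $3/4$, the first letter of $Q$ is not $I$. On that event the other letters are independent and uniform, and $f-\gamma_-$ is at least $\gamma_+$ times the number of $Z$'s among them. Therefore
$$1-e^{4\gamma_-}\mathbb E\xi\ge\tfrac34(1-e^{-u}),\qquad u=\tfrac14(n-1)(1-e^{-4\gamma_+}).$$
Using $1-e^{-t}\ge\frac12\min\{t,1\}$ and $n\ge2$, we get $u\ge\tau/8$ and $1-e^{-u}\ge\tau/16$. Then (9) gives $e^{-4(\lambda-\gamma_-)}\le1-3\beta\tau/64$. Hence $\lambda-\gamma_-\ge3\beta\tau/256\ge\beta\tau/100$.

**Statement (ii).** Write $M^\top A^\top AM$ in blocks along $\mathbb R\omega\oplus\omega^\perp$. The first diagonal entry is $\mathbb E\xi\ge1-4\bar\lambda\ge1-\beta/2$. The second diagonal block has norm at most $1-\beta$. The off-diagonal block has norm at most $\sqrt{\mathrm{Var}\,\xi}$.

For $a>b$, the top eigenvalue of $\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$ is at most $a+c^2/(a-b)$. So $\|AM\|^2\le\mathbb E\xi+2\,\mathrm{Var}(\xi)/\beta$.

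On $[0,\infty)$, the function $e^{-4t}$ is $4$-Lipschitz and has second derivative at most $16$. Thus $\mathrm{Var}\,\xi\le16\,\mathrm{Var}f$ and $\mathbb E\xi\le e^{-4\bar\lambda}+8\,\mathrm{Var}f$. Since $e^{4\bar\lambda}<2$, inequality (8) gives
$$e^{4(\bar\lambda-\lambda)}\le1+80\,\mathrm{Var}(f)/\beta.$$
Comparison with independent uniform letters gives $\mathrm{Var}f\le(d^2/D)\,n\gamma_+^2/4\le4n\gamma_+^2/15$. Hence $\bar\lambda-\lambda\le20\,\mathrm{Var}(f)/\beta\le6n\gamma_+^2/\beta$.

**Statement (iii), upper bound.** Let $x=e_Q$, where $Q$ acts only on qubit 1 and has rate $\gamma_-$. Freeze the $kL$ angles on bond $(1,2)$ at zero. No remaining gate touches qubit 1, so $\|\Phi_Lx\|=e^{-\gamma_-L}$. Lemma 1(b) gives $\lambda\le\gamma_-+k\log4$. Also $\lambda\le\bar\lambda\le n\gamma_+$.

**Statement (iii), uniform gap.** We first treat Haar-random bricks by the known domain-wall calculation (Nahum et al., 2018; Hunter-Jones, 2019), and then compare.

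Work in $\mathrm{Herm}\otimes\mathrm{Herm}$. Let $\mathsf I$ and $\mathsf S$ be the identity and the swap on two copies of one qubit. By Schur–Weyl duality, the $SU(4)$-invariant vectors on a bond are spanned by $\mathsf{II}$ and $\mathsf{SS}$. We have $\langle\mathsf I,\mathsf I\rangle=\langle\mathsf S,\mathsf S\rangle=4$ and $\langle\mathsf I,\mathsf S\rangle=2$. The orthogonal projector onto the invariants therefore sends both $\mathsf{IS}$ and $\mathsf{SI}$ to $\frac25(\mathsf{II}+\mathsf{SS})$. Let $\Pi_o$ and $\Pi_e$ be the products of these projectors over the odd and the even bonds.

Words in $\{\mathsf I,\mathsf S\}^n$ are linearly independent. The two constant words are fixed by both projectors and span $\mathcal C=\mathrm{span}\{I\otimes I,\omega\}$. A *wall* is a bond whose letters differ. If a word has $w\ge1$ walls, all on even bonds, then $\Pi_e$ sends it to a combination of words with walls only on odd bonds, with total coefficient $(4/5)^w$. The same holds with the parities exchanged.

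The range of $\Pi_o\Pi_e\Pi_o$ lies in the span of the words with no odd wall. On that span, this operator contracts the $\ell^1$ norm of the coefficients of nonconstant words by a factor of at most $(4/5)^2$. Its eigenvalues on $\mathcal C^\perp$ are therefore at most $16/25$. Since it is self-adjoint,
$$\|(I-\Pi_e)\Pi_oz\|\ge\tfrac35\|\Pi_oz\|\qquad(z\perp\mathcal C).\tag{10}$$

The second-moment operator of our brick and its transpose fix the $SU(4)$-invariants. By the strict convexity argument in (i), its norm on their complement is some $r<1$. Write $M=M_eM_o$ for the two half-layers. Then $M_o$ commutes with $\Pi_o$, is the identity on its range, and has norm at most $r$ on its kernel. The same holds for $M_e$ and $\Pi_e$.

Take a unit vector $z\perp\mathcal C$, and put $a=\|(I-\Pi_o)z\|$ and $b=\|(I-\Pi_e)M_oz\|$. Then
$$\|Mz\|^2\le1-(1-r^2)(a^2+b^2).$$
By (10), $b\ge\frac35\sqrt{1-a^2}-a\ge\frac35-\frac85a$. Cauchy–Schwarz gives $a^2+b^2\ge9/89$. Hence $\beta\ge(1-r^2)/10$ for every $n$. Together with (i), this completes the proof. □

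## E Finite-Depth Analysis

To prove Theorem 3, we make the constants in (3) explicit. Implied constants in this section depend only on the brick.

**Lemma 3.** *For a brickwork layer and Pauli noise with $\gamma_+\le1$, condition (3) holds with $\ell=28n$ and $B=\mathcal O(n^2)$.*

*Proof.* Choose $Q,Q'$ with $|\langle x,e_Q\rangle|\ge D^{-1/2}$ and $|\langle y,e_{Q'}\rangle|\ge D^{-1/2}$.

For a generator $\sigma_j$, the maps $\frac12(\mathrm{id}\pm\mathrm{Ad}_{\sigma_j})$ project onto the strings that commute or anticommute with it. Each is a signed average of the rotation channels at angles $0$ and $\pi$. By controllability, a string is determined by its commutation pattern with the generators. So a signed average over the angles of the first layer replaces its unitary part by the projector onto $e_Q$.

In a later layer, set one angle to $\pi/2$ and the rest to zero. This performs the *move* $R\mapsto\sigma_jR$ on any string $R$ that anticommutes with $\sigma_j$. On one bond, these reversible moves connect all 15 non-identity strings, since each connected component spans an $\mathfrak{su}(4)$-invariant subspace. Any two of the 15 are thus at most 14 moves apart.

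Sweep the bonds from right to left, changing each non-identity pair to $ZI$. This takes any non-identity string to $Z_1$ in at most $14(n-1)$ moves. Hence $Q$ can be taken to $Q'$ within the remaining $\ell-1$ layers, with zero angles in any unused layer.

The noise is diagonal, with entries of modulus at least $e^{-n}$. A signed average is at most the maximum in absolute value, so $\max_\theta|\langle y,\Phi_\ell x\rangle|\ge e^{-n\ell}/D$. Lemma 1(b) gives (3) with $B=n\ell+\log D+m\ell\log4=\mathcal O(n^2)$. □

*Proof of Theorem 3.* Since $\lambda\le1+k\log4$, the condition $\lambda L\ge\mathcal R$ implies $L-1\ge2\ell$ when $C$ is large. Put $x_0=\rho_0-I/d$, so that $\frac12\le\|x_0\|\le1$.

Choose $Q$ with $|\langle O,e_Q\rangle|\ge1/d$, and an angle $j$ in the last layer whose generator $\sigma_j$ anticommutes with $Q$. When the last layer is frozen at zero,
$$\partial_j\mathcal L=\langle y,\Phi_{L-1}x_0\rangle,\qquad y=\mathrm{ad}(i\sigma_j/2)\,\mathcal NO,\qquad\|y\|\ge e^{-n}/d.$$
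Lemmas 1(b), 2 and 3 give
$$\mathbb E\log|\partial_j\mathcal L|\ge-\lambda L-\mathcal O(n^2),\qquad\mathbb E\log s\le-\lambda L+\mathcal O(n^2).$$
By Lemma 1(c), both logarithms have variance $\mathcal O(nL)$. By Lemma 1(a), $\|J\|\le12Ps/\delta$ except with probability $\delta/3$. Also $\log(12P/\delta)=\mathcal O(\sqrt{nL/\delta})$. Chebyshev's inequality and a union bound show that, with probability at least $1-\delta$,
$$\|d\mathcal L\|\ge e^{-\lambda L-\mathcal R_0},\qquad\max\{s,\|J\|\}\le e^{-\lambda L+\mathcal R_0},$$
where $\mathcal R_0=\mathcal O\big(n^2+\sqrt{nL/\delta}\big)$.

Choose $C$ so that $\mathcal R\ge3\mathcal R_0+\log(2d)$. Then $s\le1/(2d)$, so $\rho\succ0$ and $\|g\|\le2d\,e^{-2\lambda L+2\mathcal R_0}$. The gradient lies in the range of $g$, so $(g+\epsilon I)v_\epsilon=d\mathcal L$ for every $\epsilon\ge0$. Therefore
$$\|v_\epsilon\|\ge\frac{\|d\mathcal L\|}{\|g\|+\epsilon}\ge e^{-\mathcal R}h_\epsilon(e^{-\lambda L}).$$
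For $\epsilon\ge e^{-2\lambda L}$, we also have
$$\|v_\epsilon\|\le\frac{\|J\|}{\epsilon}\le2e^{\mathcal R_0}h_\epsilon(e^{-\lambda L})\le e^{\mathcal R}h_\epsilon(e^{-\lambda L}).\qquad\square$$
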